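# Finite Semantics for Categories of Differentiable Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse derivative categories (RDCs) allow gradient-based learning over finitely many values. For the polynomial circuits of Wilson and Zanasi, however, the gradient depends on the circuit and not just on the function it computes. We determine when some finite set of values removes this dependence. We prove that if derivatives depend only on functions over $N$ values, then all derivatives of order above $N(1+\log_2 N)^5$ vanish, for circuits of any size and over any gates. The bound is optimal up to the logarithmic factor. Conversely, bounded degree suffices for such a semantics to exist, and it can be checked on the gates. It follows that polynomial circuits and the differential $\lambda$-calculus have no non-trivial finite semantics of this kind. Finally, we deform polynomial circuits into a functionally complete model class which has one, and which keeps the same forward and backward passes.

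## 1 Introduction

Reverse derivative categories [5] axiomatise the backward pass of gradient-based learning [7]. Their axioms do not mention real numbers, so one may train discrete models directly. Wilson and Zanasi did this for boolean circuits [16], and then introduced *polynomial circuits* over any commutative semiring $S$ [17]. For finite $S$, adding a comparator gives an RDC which expresses every function $S^m\to S^n$.

However, this derivative is not an operation on functions. Over $\mathbb Z_2$ the circuits $x$ and $x\cdot x$ compute the same function and have different gradients, as already observed in [16]. Replacing a subcircuit by an equivalent one can therefore change what a model learns. There are several natural ways to attempt a repair. One could change the semiring, change the derivatives of the gates, or let each wire carry extra bits which separate $x$ from $x\cdot x$. All are instances of one question: *which categories of functions between finite sets carry a derivative?*

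Our main contribution is a structure theorem for these categories, together with its converse. Call a semantics *extensional* when circuits denoting the same function have derivatives denoting the same function. We show that an extensional semantics on $N$ values sends every derivative of order above $N(1+\log_2N)^5$ to zero (Theorem 1), while order $N/2-1$ can survive. Addition may be any commutative monoid, and neither multiplication nor constants are assumed. We then show that a model class acquires an extensional semantics from finitely many extra bits *if and only if* its degree is bounded. For a finite set of gates, this becomes a triangularity condition on their derivatives (Theorem 2).

The theorem rules out every repair which keeps a unital multiplication obeying the Leibniz rule. It also applies beyond circuits. The simply typed $\lambda$-calculus is complete for finite sets [14], but we find that its differential extension has no non-trivial finite well-pointed model. On the positive side, the obstruction involves only iterated derivatives. Scaling second derivatives by a nilpotent element of $S$ yields a model class which is functionally complete and has a finite extensional semantics (Theorem 3).

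In the neural networks literature, a close relative of extensionality is called implementation invariance [15]. The gap between values and computed gradients in floating-point networks is studied in [13]. Cartesian difference categories [1] differentiate all functions between abelian groups, at the price of additivity of the derivative. Our notion of degree is Lemay's [11], and our converse builds on the Faà di Bruno construction [6, 9]. The proof of the degree bound uses three classical tools: the straightening of tableaux [8], the use of alternating variables to produce commuting ones in the theory of polynomial identities [10], and Moore's determinant [12]. We know of no earlier bound of this kind.

*Synopsis.* Section 2 recalls RDCs and circuits. Section 3 defines extensional semantics and states the degree bound. Section 4 characterises the model classes with a finite extensional semantics, and Section 5 constructs functionally complete ones. Section 6 discusses particular arithmetics. The degree bound is proved in Appendix A.

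## 2 Reverse Derivative Categories

We write morphisms of cartesian categories as terms, so that a repeated variable is a copied wire. A *cartesian left-additive category* is a cartesian category with a commutative monoid $(+,0)$ on each object, given componentwise on products.

**Definition 1** ([3]). A **cartesian differential category** (CDC) is a cartesian left-additive category with an operator sending $f:A\to B$ to $\mathsf D[f]:A\times A\to B$, such that:

1. $\mathsf D$ preserves sums, zero and pairing, and $\mathsf D[\pi](x,v)=\pi(v)$ for identities and projections $\pi$;
2. $\mathsf D[f](x,v)$ preserves sums and zero in $v$;
3. $\mathsf D[g\circ f](x,v)=\mathsf D[g](f(x),\mathsf D[f](x,v))$;
4. $\mathsf D^2[f](x,u,0,v)=\mathsf D[f](x,v)$ and $\mathsf D^2[f](x,u,v,w)=\mathsf D^2[f](x,v,u,w)$.

An **RDC** has instead an operator $\mathsf R[f]:A\times B\to A$ satisfying the axioms of [5, Definition 13]. These determine $\mathsf R$ on projections, sums, pairings and composites. Every RDC is a CDC, with $\mathsf D[f](x,v)$ the $B$-component of $\mathsf R[\mathsf R[f]]((x,0),v)$ [5, Theorem 16].

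The partial derivative of $f(x,y)$ in $y$ is $\partial_yf\cdot v:=\mathsf D[f]((x,y),(0,v))$. We say $f$ is *linear in $y$* if $\partial_yf\cdot v=f(x,v)$. In that case $f$ preserves sums and zero in $y$. A morphism $m:P\times A^k\to B$, written $m(z;y_1,\dots,y_k)$, is **$k$-linear** if it is linear in each $y_i$. We call $z$ its parameter.

Differentiating $f(x)$ in $x$ a total of $k$ times gives the higher derivative $f^{(k)}(x;v_1,\dots,v_k)$. We use the following standard facts.

**Proposition 1** ([6]; [9, Lemma 3.2]; [11, Lemma 2.6]). *In a CDC:*

1. *$f^{(k)}$ is symmetric and linear in each of $v_1,\dots,v_k$.*
2. *$\mathsf D^k[f]$ is a sum of substitution instances of the $f^{(j)}$ with $j\le k$, and $f^{(k)}$ is a substitution instance of $\mathsf D^k[f]$. The substitutions do not depend on $f$.*
3. *(Faà di Bruno.) Summing over the partitions $B_1,\dots,B_r$ of $\{1,\dots,k\}$,*
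$$(g\circ f)^{(k)}(x;v)=\sum g^{(r)}\big(f(x);\,f^{(|B_1|)}(x;v_{B_1}),\dots,f^{(|B_r|)}(x;v_{B_r})\big).$$

We now turn to circuits. For a commutative semiring $S$, the RDC $\mathsf{PolyCirc}_S$ of [17] has the natural numbers as objects. It is generated by constants, addition and multiplication, and its morphisms are tuples of formal polynomials. The RDC $\mathsf{PolyCirc}^=_S$ adds a generator $\mathsf{compare}$, which evaluates to $1$ on equal inputs and to $0$ otherwise. Its reverse derivative is the straight-through estimator $\mathsf R[\mathsf{compare}](x,y,\delta)=(\delta,\delta)$, following [2]. We allow any further gates of the same kind.

**Definition 2.** Let $S$ be a finite commutative semiring. A **category of circuits** over $S$ is an RDC which extends $\mathsf{PolyCirc}_S$ by generators $g:n\to1$ and equations, such that:

- each generator is assigned a function $S^n\to S$, compatibly with the equations;
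- each generator has $\mathsf R[g](x,\delta)_i=\partial_ig(x)\cdot\delta$ for some circuits $\partial_ig$.

A **model class** is a sub-RDC of a category of circuits whose objects are the powers of one object $A$.

We write $\mathsf{ev}$ for the functor sending a circuit to the function it computes. By the chain rule, every circuit $f$ has partial derivatives $\partial_if_j$ with

$$\mathsf D[f](x,v)_j=\sum_i\partial_if_j(x)\,v_i,\qquad \mathsf R[f](x,\delta)_i=\sum_j\partial_if_j(x)\,\delta_j. \tag{1}$$

Note that $A$ may consist of several wires, and that a model class need not contain multiplication.

## 3 Extensional Semantics and the Degree Bound

To allow extra bits on the wires, we consider all interpretations of circuits as functions.

**Definition 3.** A **semantics** of a CDC $\mathscr C$ is a product-preserving functor $U:\mathscr C\to\mathsf{Set}$. It is **finite** if it takes values in finite sets. Write $f\equiv g$ when $Uf=Ug$.

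- $U$ is **forward extensional** if $f\equiv g$ implies $\mathsf D[f]\equiv\mathsf D[g]$.
- If $\mathscr C$ is an RDC, $U$ is **extensional** if $f\equiv g$ implies $\mathsf R[f]\equiv\mathsf R[g]$.
- A morphism $f$ has **degree** at most $K$ if $f^{(k)}\equiv0$ for all $k>K$. The semantics has **bounded degree** if one $K$ serves for all $f$.

An extensional semantics is forward extensional, since $\mathsf D$ is built from $\mathsf R$. Extensionality says exactly that the functions $Uf$ inherit the structure of an RDC.

*Remark 1.* Degree can be tested on multilinear morphisms. For $f:A^n\to B$, splitting each direction into its $n$ coordinates writes $f^{(k)}$ as a sum of instances of $k$-linear morphisms
$$f_{i_1\dots i_k}:A^n\times A^k\to B.$$
Conversely, a $k$-linear morphism $m$ is a substitution instance of $m^{(k)}$, obtained by differentiating once in each $y_i$.

**Theorem 1 (Degree bound).** *Let $U$ be a forward extensional semantics of a CDC, and let $UA$ have $N$ elements. If $m:P\times A^k\to B$ is $k$-linear and*
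$$k>N(1+\log_2N)^5,$$
*then $m\equiv0$. Hence every morphism $A^n\to B$, for every $n$, has degree at most $N(1+\log_2N)^5$.*

*Proof.* Finiteness forces equations between sums of substitution instances of $m$, and extensionality lets us differentiate them. A pigeonhole equation first reduces the problem to vector spaces over a prime field. Alternation then extracts a symmetric multilinear map from $m$. For that map, repeated differentiation of Moore determinants bounds the number of arguments. The full proof is in Appendix A. ∎

The sets $UP$ and $UB$ may be infinite. The bound is nearly attained, even by model classes.

**Proposition 2.** *For each $N=2^w$ with $w\ge2$, some model class has a faithful semantics with $|UA|=N$ and a morphism of degree exactly $N/2-1$.*

*Proof.* Put $q=N/2$ and $S=\mathbb Z_2[\varepsilon]/(\varepsilon^2)$. Consider the polynomials
$$f(x)=a\cdot x+\varepsilon\,\varphi(x),\qquad a\in\mathbb Z_2^n,\quad \varphi\in\mathbb Z_2[x_1,\dots,x_n],\quad\deg\varphi<q.$$
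They are closed under substitution because $\varepsilon^2=0$. They are closed under $\mathsf R$ because $\mathsf R[f](x,\delta)_i=a_i\delta+\varepsilon\,\delta\,\partial_i\varphi(x)$. So their tuples form a model class in $\mathsf{PolyCirc}_S$.

Choose $\theta\in\mathbb F_q$ whose conjugates form a basis over $\mathbb Z_2$. Set $UA=\mathbb F_q\times\mathbb Z_2$ and
$$Uf(x,y)=\big(a\cdot x,\ a\cdot y+\operatorname{Tr}(\theta\,\varphi(x))\big).$$
This preserves substitution and projections.

For faithfulness, the first component determines $a$. By additivity in $\varphi$, it remains to show that $\varphi=0$ if $\operatorname{Tr}(\theta\varphi(x))$ vanishes on $\mathbb F_q^n$. Since $\varphi$ commutes with the Frobenius automorphism, the trace also vanishes with $\theta$ replaced by any conjugate. Thus $\varphi$ vanishes on $\mathbb F_q^n$, and $\deg\varphi<q$ gives $\varphi=0$.

Finally, $\varepsilon x_1\cdots x_{q-1}$ has degree $q-1$. ∎

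A faithful semantics is extensional. So the largest degree supported by $w$-bit values lies between $2^{w-1}-1$ and $2^w(w+1)^5$.

**Corollary 1.** *Let $U$ be forward extensional, and let $e:C\times A\to A$ be linear in each argument. If $UC$ is finite and $Ue(u,-)$ is the identity for some $u\in UC$, then $UA$ is a singleton.*

*Proof.* The morphism $e(y_1,e(y_2,\dots e(y_k,z)\dots))$ is $k$-linear, and at $y_1=\dots=y_k=u$ it returns $z$. For large $k$, Theorem 1 says that it returns $0$. ∎

Taking $e$ to be multiplication, every finite extensional semantics of $\mathsf{PolyCirc}_S$, or of any category of circuits, is trivial.

The same argument covers the models of the differential $\lambda$-calculus [4]. These are the *cartesian closed differential categories*: the cartesian closed CDCs in which application is linear in the function argument [9, Definition 2.9].

**Corollary 2.** *Every finite forward extensional semantics of a cartesian closed differential category sends all objects to singletons. In particular, such a category is trivial if it is well-pointed and has finite hom-sets.*

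*Proof.* For application $\mathsf{app}:A^A\times A\to A$, put $e(f,v)=\mathsf D[\mathsf{app}]((f,0),(0,v))$. This is linear in $v$. It is linear in $f$ because $\mathsf{app}$ is, and partial derivatives commute. If $u$ names the identity, differentiating $\mathsf{app}(u,x)=x$ gives $e(u,v)=v$, so Corollary 1 applies. For the last claim take the faithful semantics $\mathscr C(1,-)$. ∎

*Remark 2.* Finite hom-sets alone do not bound the degree. The ideals generated by the polynomials $(x_i^p-x_i)^p$ are closed under substitution and differentiation. Quotienting $\mathsf{PolyCirc}_{\mathbb Z_p}$ by them gives an RDC with finite hom-sets in which every product $x_1\cdots x_k$ is non-zero. Theorem 1 uses the fact that one finite set tests equations in any number of variables.

## 4 Finite Semantics and Triangular Gates

We now show that unbounded degree is the only obstruction. Throughout this section, the objects of $\mathscr C$ are the powers of an object $A$.

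**Definition 4.** A semantics $U'$ **refines** $U$ if $U'f=U'g$ implies $Uf=Ug$.

This includes adding extra bits to each wire, but requires no relation between the sets $UA$ and $U'A$.

We say that a set of *gates* $g:A^n\to A$ generates $\mathscr C$ if every morphism into $A$ is a term in these gates, $+$ and $0$.

**Definition 5.** A set of gates is **triangular** for $U$ if there are submonoids
$$UA=M_0\supseteq M_1\supseteq\cdots,\qquad M_L=\{0\}\ \text{ for some }L\ge1,$$
such that for every gate $g$, all indices and all values of $x$:

1. $g_i(x;v)\in M_l$ whenever $v\in M_l$;
2. $g_{i_1\dots i_k}(x;v_1,\dots,v_k)\in M_{l+1}$ whenever $k\ge2$ and some $v_j\in M_l$.

**Theorem 2.** *For a finite semantics $U$ of $\mathscr C$, the following are equivalent:*

*(a) $U$ has a finite forward extensional refinement;*

*(b) $U$ has bounded degree.*

*If $\mathscr C$ is generated by finitely many gates, they are also equivalent to:*

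*(c) each gate has finite degree, and the gates are triangular.*

*If $\mathscr C$ is a model class and $U=\mathsf{ev}$, they are also equivalent to:*

*(d) $U$ has a finite extensional refinement.*

*Proof.* **(a) ⇒ (b).** Let $U'$ be the refinement. By Theorem 1 there is a $K$ with $U'f^{(k)}=U'0$ for all $f$ and all $k>K$. These equations then hold for $U$.

**(b) ⇒ (a).** Let $U$ have degree at most $K$. The assignment $TX=X\times X$, $Tf(x,v)=(f(x),\mathsf D[f](x,v))$ is a product-preserving functor, so $U_K:=U\circ T^K$ is a finite semantics. Write $f\approx g$ when $\mathsf D^j[f]\equiv\mathsf D^j[g]$ for all $j\ge0$.

The components of $T^Kf$ are the maps $\mathsf D^j[f]$ with $j\le K$, applied to subfamilies of the variables. By Proposition 1(2), $U_Kf=U_Kg$ holds exactly when $f^{(j)}\equiv g^{(j)}$ for all $j\le K$. The higher derivatives vanish, so this holds exactly when $f\approx g$. The relation $\approx$ implies $\equiv$ and is preserved by $\mathsf D$. Thus $U_K$ is the required refinement.

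**(b) ⇒ (d) ⇒ (a).** Define $\approx$ on the whole ambient category of circuits. It is the intersection of the kernels of the functors $\mathsf{ev}\circ T^j$, so it respects composition and pairing, as well as $\mathsf D$. By (1), $\mathsf R[f]$ is built from copies of $\mathsf D[f]$ using constants, sums and products, in a way that depends only on the type of $f$. Hence $\approx$ respects $\mathsf R$, and $U_K$ is extensional. The implication (d) ⇒ (a) is immediate.

**(b) ⇒ (c).** Let $M_l$ be the submonoid generated by the values of all $(l+1)$-linear morphisms into $A$. The chain decreases, since a linear argument may be regarded as a parameter. It starts at $UA$ because the identity is linear, and it reaches $\{0\}$ by Remark 1. Substituting an $(l+1)$-linear morphism for one direction of $g_{i_1\dots i_k}$ gives an $(l+k)$-linear morphism. By additivity, this proves both conditions of Definition 5.

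**(c) ⇒ (b).** Let $e\ge2$ bound the degrees of the gates. We claim that for every term $f$ and every $l\ge1$,
$$k>e^{l-1}\quad\Longrightarrow\quad f^{(k)}\text{ takes values in }M_l.$$
The claim holds for variables and $0$, and is preserved by sums. For $f=g(h_1,\dots,h_n)$, Proposition 1(3) writes $f^{(k)}$ as a sum of terms
$$g_{i_1\dots i_r}\big(h(x);\,h_{i_1}^{(k_1)},\dots,h_{i_r}^{(k_r)}\big),\qquad k_1+\dots+k_r=k.$$
There are three cases.

- If $r=1$, the term lies in $M_l$ by induction and condition 1.
- If $r>e$, the term is zero.
- If $2\le r\le e$, some $k_j\ge k/e$. The corresponding direction lies in $M_{l-1}$, by induction if $l\ge2$ and trivially if $l=1$. By condition 2, the term lies in $M_l$.

Taking $l=L$ shows that the degree is at most $e^{L-1}$. ∎

When $A$ is a single wire, the criterion is a statement about the semiring.

**Corollary 3.** *Let a model class with $A=1$ be generated by finitely many gates. Then $\mathsf{ev}$ has a finite extensional refinement if and only if each gate has finite degree and all its partial derivatives of order at least two take nilpotent values in $S$.*

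*Proof.* By (1), we have $g_{i_1\dots i_k}(x;v)=c\,v_1\cdots v_k$ with $c=\partial_{i_1}\cdots\partial_{i_k}g(x)$. Suppose the gates are triangular and $k\ge2$. Setting all but one direction to $1$ shows $cM_l\subseteq M_{l+1}$, so $c^L=0$. Conversely, the nilpotent elements of the finite commutative semiring $S$ form a nilpotent ideal $\mathfrak n$, and we may take $M_l=\mathfrak n^l$. ∎

## 5 Functional Completeness

Following [17], a model class with $A=1$ is *functionally complete* if $\mathsf{ev}$ reaches every morphism of $\mathsf{FinSet}_S$, the category of all functions $S^m\to S^n$. For such a class some refinement is unavoidable, whatever derivatives the gates are given. The reason extends the boolean example of [16].

**Proposition 3.** *If $|S|\ge2$, then $\mathsf{FinSet}_S$ is not a CDC for any commutative monoid structure on $S$.*

*Proof.* Let $h(x,y)=x$ if $x=y$, and $h(x,y)=0$ otherwise. Differentiating the equations $h(x,x)=x$ and $h(x,0)=0=h(0,x)$ at $0$ gives
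$$v=\mathsf D[h]((0,0),(v,v))=\mathsf D[h]((0,0),(v,0))+\mathsf D[h]((0,0),(0,v))=0.\qquad∎$$

Corollary 3 shows what has to change in $\mathsf{PolyCirc}^=_S$ for a refinement to exist. The comparator has degree one, so it may stay. Multiplication has mixed second derivative $1$, and we replace this by a chosen element $t\in S$.

Extend $\mathsf{PolyCirc}^=_S$, with no new equations, by two generators $\sigma:1\to1$ and $\odot:2\to1$. They evaluate to the identity and to multiplication, and we set
$$\mathsf R[\sigma](x,\delta)=t\,\delta,\qquad \mathsf R[\odot](x,y,\delta)=(\sigma(y)\,\delta,\ \sigma(x)\,\delta).$$
By the extension theorem [17, Theorem 2], such an extension is an RDC provided the new reverse derivatives are additive and linear in $\delta$, and the new generators have symmetric second derivatives. The first condition holds because multiplication is bilinear. The second holds because $\sigma$ has constant derivative and both mixed partials of $\odot$ equal $t$. We therefore have a category of circuits.

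**Definition 6.** $\mathsf{PolyCirc}^t_S$ is the subcategory generated by the constants and the gates
$$\mathsf{compare},\qquad\odot,\qquad\mu(x,y):=\sigma(x)\,y,\qquad\nu(x,y):=t\,x\,y.$$
For a term $f$ of $\mathsf{PolyCirc}^=_S$, let $\hat f$ be the term obtained by replacing each multiplication with $\odot$.

**Theorem 3.** *Let $S$ be a finite commutative semiring and $t\in S$.*

1. *$\mathsf{PolyCirc}^t_S$ is a functionally complete model class.*
2. *Under $\mathsf{ev}$, we have $\hat f\equiv f$, $\mathsf R[\hat f]\equiv\mathsf R[f]$, and $\hat f^{(k)}\equiv t^{k-1}f^{(k)}$ for all $k\ge1$.*
3. *$\mathsf{ev}$ has a finite extensional refinement if and only if $t$ is nilpotent. For $t=0$, there is one with values in $S\times S$.*

*Proof.* Closure under $\mathsf R$ can be checked on the gates. It is clear for constants and the comparator, and
$$\mathsf R[\odot]=(\mu(y,\delta),\mu(x,\delta)),\quad \mathsf R[\mu]=(\nu(y,\delta),\mu(x,\delta)),\quad \mathsf R[\nu]=(\nu(y,\delta),\nu(x,\delta)).$$
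Clearly $\hat f\equiv f$. So functional completeness is inherited from $\mathsf{PolyCirc}^=_S$, where it is proved in [17].

The formula for $\hat f^{(k)}$ holds for generators. It is preserved by Proposition 1(3), since $(r-1)+\sum_j(|B_j|-1)=k-1$. The case $k=1$ and (1) give $\mathsf R[\hat f]\equiv\mathsf R[f]$.

Every gate has degree at most two. The second partial derivatives are all $0$ or $t$, and $t$ occurs. So Corollary 3 gives the equivalence in part 3. For $t=0$, Definition 5 holds with $L=1$. The proof of Theorem 2 then gives degree at most one and the extensional refinement $\mathsf{ev}\circ T$. ∎

Thus doubling the word length makes the backward pass of [17] a function of the semantics. The price is that the multiplications *inside* a backward pass are separate gates, with their own derivatives. Working over $S[t]/(t^K)$ retains all derivatives up to order $K$, and by Theorem 1 no finite extensional semantics retains them all.

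## 6 Extensional Circuits in Machine Learning: Case Studies

*Neural Networks.* Consider a quantised network whose values are $w$-bit words, with an associative and commutative addition. A path through $L$ independent trainable weights gives an $L$-linear morphism. If this morphism is non-zero in an extensional semantics, Theorem 1 gives
$$w+5\log_2(w+1)\ge\log_2L.$$
So no word length serves for all depths. Floating-point addition is not associative, and lies outside our hypotheses.

*Boolean Circuits and $\mathbb Z_2$.* In [16], the dependence on syntax is handled by restricting to 'safe' circuits, which are not closed under composition. Corollary 3 describes the compositional alternatives. A field has no non-zero nilpotents. So a finitely generated model class on single wires has a finite extensional refinement exactly when its gates have degree at most one.

*Saturating Arithmetic.* The semiring $\mathsf{Sat}_n$ of integers truncated at $n-1$ is proposed in [17] to stop gradients from wrapping around. It also has no non-zero nilpotents, so the same conclusion holds.

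*Machine Integers.* In $\mathbb Z_{2^b}$ every even number is nilpotent, and non-zero higher derivatives become possible. Take $t=2$. The induction in Theorem 3 shows that all $k$-th derivatives in $\mathsf{PolyCirc}^t_S$ are divisible by $2^{k-1}$, while $x_1\odot\dots\odot x_b$ has a non-zero $b$-th derivative. This functionally complete class therefore has degree exactly $b$.

## 7 Conclusions and Future Work

We showed that differentiation of functions on a finite set has bounded degree, with a bound nearly linear in the size of the set. We also showed that bounded degree characterises the model classes with a finite extensional refinement, and that these include functionally complete ones.

Two theoretical questions remain. The first is whether the logarithmic factor in Theorem 1 can be removed. The second concerns condition (d) of Theorem 2. Its necessity argument works in every RDC, but our construction uses the transposed Jacobian formula (1), and we do not know how far this can be weakened.

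On the practical side, every equation valid in the semantics of Theorem 3 is a rewrite that preserves both predictions and gradients. For small subcircuits these equations can be checked on finite tables, which suggests using them to optimise models before training.

## A Proof of the Degree Bound

Fix a forward extensional semantics $U$ with $|UA|=N$. Partial derivatives are substitution instances of $\mathsf D$, so they preserve $\equiv$. The proof has four lemmas:

1. reduction to prime characteristic;
2. a straightening lemma for multilinear maps;
3. the bound for symmetric morphisms;
4. reduction of the general case to the symmetric one.

**Lemma 1.** *If there is a $k$-linear morphism $m:P\times A^k\to B$ with $k>N$ and $m\not\equiv0$, then there is one which also satisfies $pm\equiv0$ for a prime $p$.*

*Proof.* Since $UA$ is finite, there is an $\omega\ge1$ with $\omega a+\omega a=\omega a$ for all $a\in UA$. By additivity in $y_1$, the same equation holds for every value of $m$.

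For $i<j$, let $m_{ij}$ be $m$ with $y_j$ replaced by $y_i$, and put $h=\sum_{i<j}m_{ij}$. At every point, two of the $k>N$ arguments are equal, so some summand of $h$ has the same value as $m$. Therefore
$$\omega h+\omega m\equiv\omega h.$$
Differentiate once in each of $y_1,\dots,y_k$. Each $m_{ij}$ becomes zero, since it does not contain $y_j$, while $m$ is reproduced. Hence $\omega m\equiv0$.

Let $n$ be the least positive integer with $nm\equiv0$. Then $n>1$. Choose a prime $p$ dividing $n$ and take $(n/p)m$. ∎

Fix this prime $p$. Let $V$ be the quotient of the monoid $UA$ by the relations $pa=0$. It is an $\mathbb F_p$-vector space of some dimension $d$, with $p^d\le N$. Likewise $Y=\{b\in UB: pb=0\}$ is an $\mathbb F_p$-vector space.

A $k$-linear $m$ with $pm\equiv0$ induces, for each value of its parameter, an $\mathbb F_p$-multilinear map $V^k\to Y$. In particular $d\ge1$ if $m\not\equiv0$. Linear combinations of such morphisms over $\mathbb F_p$ are again morphisms, as we may use the coefficients $0,\dots,p-1$.

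A multilinear map is *alternating* on a set of positions if it vanishes whenever two of them hold the same vector. Suppose $\varphi$ is alternating on disjoint sets $X$ and $X'$. Its *exchange sum* over $X,X'$ is the signed sum of $\varphi$ over all ways of redistributing the entries of $X\cup X'$ between $X$ and $X'$. This is the formula for a wedge product, so the exchange sum is alternating on $X\cup X'$ in every characteristic.

For $1\le r\le d$, put
$$g_r=r(d-r)+1.$$
The next lemma is a form of the classical straightening law [8].

**Lemma 2.** *Let $\varphi$ be a non-zero multilinear map on $V$, with values in an $\mathbb F_p$-vector space, whose positions are arranged in columns of height $r$. Suppose that:*

- *$\varphi$ is alternating on each column;*
- *its exchange sum vanishes whenever $X$ and $X'$ lie in two different columns and $|X|+|X'|=r+1$.*

*Then $\varphi$ is non-zero on a filling with at most $g_r$ distinct columns.*

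*Proof.* Number a basis of $V$ from $1$ to $d$. The map $\varphi$ is non-zero on some filling by basis vectors with strictly increasing columns. Choose one whose sequence of column sums is lexicographically least.

Suppose that consecutive columns $(a_1,\dots,a_r)$ and $(b_1,\dots,b_r)$ have $a_i>b_i$ for some $i$. Let $X$ be the positions of $a_i,\dots,a_r$, and $X'$ those of $b_1,\dots,b_i$. Every entry of $X'$ is smaller than every entry of $X$. Hence each non-trivial redistribution lowers the sum of the first of the two columns, and leaves earlier columns unchanged. By alternation and minimality, all these terms of the exchange sum vanish. The remaining term must then vanish too, a contradiction.

So the rows are weakly increasing, and each change of column strictly raises the column sum. There are only $g_r$ possible sums. ∎

**Lemma 3.** *Let $m:P\times A^s\to B$ be $s$-linear, with $pm\equiv0$ and $m\not\equiv0$. If $Um$ is symmetric in $y_1,\dots,y_s$, then $s\le2(d+1)p^d$.*

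*Proof.* **Null polynomials.** Let $\operatorname{Sym}V$ be the symmetric algebra of $V$. For each parameter value $z$, the morphism $m$ induces a linear map $m_z:\operatorname{Sym}^sV\to Y$. Define a homogeneous ideal $J$ of $\operatorname{Sym}V$ as follows. In degrees above $s$ it is everything. In degree $j\le s$ it is
$$J_j=\{G\in\operatorname{Sym}^jV:\ m_z(GH)=0\text{ for all }z\text{ and all }H\in\operatorname{Sym}^{s-j}V\}.$$
A polynomial $F\in\mathbb F_p[x_1,\dots,x_n]$ can be evaluated on $V^n$, with values in $\operatorname{Sym}V$. Call a homogeneous $F$ *null* if all these values lie in $J$. We claim that, for a fresh variable $v$,

$$F\text{ is null}\quad\Longrightarrow\quad v\,\frac{\partial F}{\partial x_i}\text{ is null}. \tag{2}$$

This is trivial if $F$ has degree $j>s$, so assume $j\le s$. For a homogeneous polynomial $G$ of degree $s$, let $\langle G\rangle$ be the morphism obtained by replacing each monomial $x_{i_1}\cdots x_{i_s}$ with $m(z;x_{i_1},\dots,x_{i_s})$. By symmetry, it is well defined up to $\equiv$. The chain rule and linearity of $m$ give
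$$\partial_{x_i}\langle G\rangle\cdot v\equiv\langle v\,\partial G/\partial x_i\rangle.$$
Products of elements of $V$ span each symmetric power. Hence $F$ is null exactly when $\langle Fw_1\cdots w_{s-j}\rangle\equiv0$ for fresh variables $w_1,\dots,w_{s-j}$. Differentiating this equation in $x_i$ proves (2).

**Moore determinants.** Consider the homogeneous polynomials
$$\Delta_r(x_1,\dots,x_r)=\det\big(x_i^{\,p^{j-1}}\big)_{1\le i,j\le r}.$$
Taking $p$-th powers is $\mathbb F_p$-linear, so $\Delta_r:V^r\to\operatorname{Sym}V$ is multilinear and alternating. In particular, $\Delta_{d+1}$ vanishes on $V^{d+1}$. Expanding along the last row, and using that $p$-th powers have derivative zero, gives

$$\frac{\partial\Delta_{r+1}}{\partial x_{r+1}}=\pm\,\Delta_r(x_1,\dots,x_r)^p. \tag{3}$$

**Descent.** Define $a_{d+1}=0$, $c_{d+1}=1$, and for $r=d,\dots,1$,
$$a_r=a_{r+1}+c_{r+1},\qquad c_r=p\,(c_{r+1}-1)+(p-1)g_r+1.$$
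We show by downward induction that
$$F_r=w_1\cdots w_{a_r}\,\Delta_r(\mathbf x_1)\cdots\Delta_r(\mathbf x_{c_r})$$
is null, where the $\mathbf x_i$ are disjoint blocks of $r$ variables. This holds for $r=d+1$.

Suppose $F_{r+1}$ is null. Apply (2) to the last variable of each block in turn. By (3), the polynomial

$$w_1\cdots w_{a_r}\,\Delta_r(\mathbf x_1)^p\cdots\Delta_r(\mathbf x_{c_{r+1}})^p \tag{4}$$

is null.

Suppose $F_r$ is not null. Then we can fix values of $w_1,\dots,w_{a_r}$ for which $F_r$ induces a non-zero multilinear map into $\operatorname{Sym}V/J$. Regard the blocks as its columns. The hypotheses of Lemma 2 hold. Indeed, an exchange sum over $r+1$ positions is an alternating $\operatorname{Sym}V$-multilinear function of $r+1$ rows $(x,x^p,\dots,x^{p^{r-1}})$. These rows lie in a free module of rank $r$, so the sum vanishes.

Thus $F_r$ has a value outside $J$ at a filling with at most $g_r$ distinct columns. If these have multiplicities $n_i$, then
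$$\sum_i\lfloor n_i/p\rfloor\ \ge\ \frac{c_r-(p-1)g_r}{p}\ >\ c_{r+1}-1.$$
So the filling contains $c_{r+1}$ disjoint groups of $p$ equal columns. Its value is therefore a multiple of a value of (4), and lies in $J$. This contradiction completes the induction.

**Counting.** Since $\Delta_1(x)=x$, the case $r=1$ says that $J$ contains every product of $a_1+c_1$ elements of $V$. As $m\not\equiv0$, the ideal $J$ does not contain $\operatorname{Sym}^sV$, so $s<a_1+c_1$. The recursion gives $c_r-1=(p-1)\sum_{j=r}^dp^{j-r}g_j$, and hence
$$a_1+c_1=\sum_{r=1}^{d+1}c_r=d+1+\sum_{j=1}^dg_j(p^j-1)\le1+\sum_{j=1}^dg_jp^j.$$
Finally $g_{d-i}\le di+1$, so
$$s\le p^d\sum_{i\ge0}(di+1)2^{-i}=2(d+1)p^d.\qquad∎$$

**Lemma 4.** *Let $m:P\times A^k\to B$ be $k$-linear, with $pm\equiv0$ and $m\not\equiv0$. Then $k\le(d+1)^5p^d$.*

*Proof.* Consider pairs consisting of:

- an $\mathbb F_p$-linear combination $m'\not\equiv0$ of morphisms obtained from $m$ by permuting $y_1,\dots,y_k$;
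- a partition of the $k$ positions into columns, on each of which $m'$ is alternating for all parameter values.

One such pair is $m$ with singleton columns. Choose a pair whose list of column heights, in decreasing order, is lexicographically greatest. All heights are at most $d$. Let $n_r$ be the number of columns of height $r$, and fix $r$ with $n_r>0$.

**Exchange sums vanish.** Take an exchange sum of $m'$ over $r+1$ positions from two columns of height $r$. It is again a combination of permutations of $m$. It is alternating on those $r+1$ positions, and on every column of height above $r$. Making all other positions singletons gives a greater list of heights. So the exchange sum is $\equiv0$.

**Extracting a symmetric morphism.** Fix the parameter and the entries of the columns of other heights so that $m'$ remains non-zero. By Lemma 2, it is non-zero on a filling in which $s\ge n_r/g_r$ columns of height $r$ are identical. In the morphism $m'$, fill these $s$ columns with the variables
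$$(x_1,\dots,x_{r-1},y_1),\ \dots,\ (x_1,\dots,x_{r-1},y_s),$$
and fill all other positions with fresh variables. Regard every variable except $y_1,\dots,y_s$ as a parameter. The result $m''$ is $s$-linear, with $pm''\equiv0$ and $m''\not\equiv0$.

To see that $Um''$ is symmetric, take the exchange sum over the whole column containing $y_i$ and the single position of $y_j$. A term which exchanges $y_j$ with some $x_l$ has $x_l$ twice in one column, and vanishes. The two remaining terms say that $Um''$ is unchanged by swapping $y_i$ and $y_j$.

Lemma 3 now gives $n_r\le2(d+1)p^dg_r$. Since $g_r\le d^2$,
$$k=\sum_{r=1}^dr\,n_r\le\frac{d(d+1)}2\cdot2(d+1)p^d\,d^2\le(d+1)^5p^d.\qquad∎$$

*Proof of Theorem 1.* Suppose that $m\not\equiv0$ and $k>N(1+\log_2N)^5$. Then $k>N$, so by Lemma 1 we may assume $pm\equiv0$ for a prime $p$. Since $p^d\le N$, we have $d\le\log_2N$. Lemma 4 then gives $k\le N(1+\log_2N)^5$, a contradiction. The statement about morphisms $A^n\to B$ follows from Remark 1. ∎
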